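\documentclass{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\cip}{\stackrel{p}{\longrightarrow}}
\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\newtheorem{prop}{Proposition}

\begin{document}

\title{An elementary proof of the chi-square limit of quadratic forms
in the two-sample problem for functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barcenas, Ortega and Quiroz showed that a quadratic form in the dot
products of two samples of curves with $k$ estimated functions is
asymptotically chi-square under the null hypothesis. A short proof is
given that uses neither empirical process theory nor any limit theorem
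in infinite dimension. The entropy and envelope conditions are removed,
and boundedness of the curves is relaxed to a finite second moment. An
example shows that no moment of lower order is sufficient.
\end{abstract}

\section{Introduction}\label{intro}

Many procedures in functional data analysis reduce each curve to a few
dot products and then apply a multivariate method; see \citet{rs} and
\citet{hk}. Suppose that $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are
independent i.i.d.\ samples of curves on an interval $J$, and that the
hypothesis $H_0$ of a common law is to be tested in this way. The
functions used for the dot products are often computed from the very
curves being compared. The resulting vectors are then dependent, and
the limit theorems of multivariate analysis do not apply directly.

Several authors have studied tests of this kind. \citet{an} compare
means in a Hilbert space through their projections on principal
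directions. \citet[Ch.~5]{hk} obtain a chi-square limit for a
two-sample statistic based on estimated principal components, and
\citet{hkr} do so for functional time series. \citet{fhks} let the
number of components grow with the sample size. \citet{bqz} study how
the choice of the projection functions affects power.

\citet{boq} allow any $k$ estimated functions that converge in
probability in $L^2(J)$. Their main result, Proposition 2 of that
paper, states that the quadratic form $Q_n$ recalled in Section
\ref{sec2} converges under $H_0$ to a $\chi^2_k$ variable, provided
that the limiting covariance matrix is nonsingular and that, for a
class $\mathcal G$ containing the estimated functions,
\begin{itemize}
\item[(i)] $\mathcal G$ has an envelope $F\in L^2(J)$;
\item[(ii)] the curves satisfy $\|X\|^2\le M$ for a constant $M$;
\item[(iii)] the $L^2(J)$ covering numbers of $\mathcal G$ satisfy
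$\int_0^1\sqrt{\log N_2(\epsilon\|F\|,\mathcal G)}\,d\epsilon<\infty$.
\end{itemize}
Their proof first transfers (iii) to the class of dot product
functionals. It then treats the sample means with Pollard's Central
Limit Theorem and asymptotic equicontinuity, and the sample covariances
with a second entropy bound and a uniform law of large numbers.

The simplest earlier approach known to us is the one used for principal
components, so we recall its ingredients. Assuming that $m/(m+n)$
converges, \citet[Section 3]{hkr} start from
\begin{equation}\label{hilbert}
\sqrt{\frac{mn}{m+n}}\,(\bar X-\bar Y)\cid\Gamma\ \text{ in }L^2(J),
\qquad \hat\gamma\cip\gamma\ \text{ in }L^2(J\times J),
\end{equation}
where $\Gamma$ is a Gaussian process, $\gamma$ is its covariance kernel
and $\hat\gamma$ is a sample version of $\gamma$. For independent
curves with a finite second moment, these statements come from the
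Central Limit Theorem and the law of large numbers in Hilbert space.
Although that paper treats only eigenfunctions, a routine adaptation
derives the limit of $Q_n$ from (\ref{hilbert}). This avoids entropy,
but it passes the work on to two infinite-dimensional limit theorems.

In this work we show that neither statement in (\ref{hilbert}) is
needed. The numerator and the denominator of Student's two-sample
statistic are Lipschitz functions of the direction of projection, with
a random constant whose mean square does not depend on the sample
sizes. An estimated direction can therefore be replaced by its limit,
and what remains is a calculation with i.i.d.\ real random variables.

The individual devices are not new. A Lipschitz condition with a
constant that is bounded in probability is a criterion of \citet{newey}
for stochastic equicontinuity, and its verification for linear
functions on $\R^k$ by the Cauchy-Schwarz inequality is an introductory
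example in \citet{andrews}. The same inequality is commonly applied to
estimated eigenfunctions, together with norm convergence of covariance
operators, as in \citet{ps}. The reduction to one direction at a time
is that of \citet{cw}. Our contribution is to observe that these
devices suffice for the whole theorem, covariance estimator included.

Section \ref{sec2} fixes the notation and Section \ref{sec3} contains
the complete proof. The examples of Section \ref{sec4} concern the
scope of the assumptions and play no part in the proof.

\section{The quadratic form statistics for two samples of curves}
\label{sec2}

Write $\dotp{\cdot}{\cdot}$ and $\|\cdot\|$ for the dot product and
norm of $L^2(J)$. Random functions are Borel random elements of this
separable space. Let $m,n\ge2$ and $N=m+n$. Limits are taken along any
sequence of sample sizes with $\min(m,n)\to\infty$; nothing is assumed
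about $m/n$.

For each $(m,n)$, let $\tg_1,\dots,\tg_k$ be random functions, which
may depend on both samples in any way. Denote the sample means by
$\bar X$ and $\bar Y$, and list the residuals $X_r-\bar X$ and
$Y_r-\bar Y$ as $R_1,\dots,R_N$. The pooled sample covariance matrix of
the dot products is the symmetric matrix $S$ with entries
\[
S_{jl}=\frac1{N-2}\sum_{r\le N}\dotp{R_r}{\tg_j}\dotp{R_r}{\tg_l},
\qquad j,l\le k.
\]
The statistic of \citet{boq} is $Q_n=\eta^t\tilde C^{-1}\eta$, where
\[
\eta=\sqrt N\,\big(\dotp{\bar X-\bar Y}{\tg_j}\big)_{j\le k},\qquad
\tilde C=\Big(\frac Nm+\frac Nn\Big)S=\frac{N^2}{mn}\,S.
\]
Cancelling the constants puts it in the form of Hotelling's statistic:
\begin{equation}\label{Q}
Q_n=w^tS^{-1}w,\qquad w=\big(\dotp{D}{\tg_j}\big)_{j\le k},\qquad
D=\sqrt{\frac{mn}{N}}\,(\bar X-\bar Y).
\end{equation}
We set $Q_n=0$ when $S$ is singular. In Proposition \ref{prop2} the
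probability of this event tends to zero, so the convention is
immaterial there.

For $f\in L^2(J)$, the pooled standard deviation in the direction $f$
is
\[
s(f)=\Big(\frac1{N-2}\sum_{r\le N}\dotp{R_r}{f}^2\Big)^{1/2}.
\]
If $a\in\R^k$ and $\tf=\sum_ja_j\tg_j$, then, by linearity,
\begin{equation}\label{onedim}
a^tw=\dotp{D}{\tf}\qquad\text{and}\qquad a^tSa=s(\tf)^2.
\end{equation}

\section{A Central Limit Theorem for the quadratic forms}\label{sec3}

Three classical limit theorems will be used, all of them
finite-dimensional \citep[Ch.~2]{vdv}. The weak law of large numbers
says that averages of i.i.d.\ integrable real variables converge in
probability to their mean. L\'evy's continuity theorem says that random
vectors converge in distribution to $W$ if their characteristic
functions converge pointwise to that of $W$. Slutsky's theorem, in its
continuous mapping form, says that if $w\cid W$ and $S\cip\Sigma$, with
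$\Sigma$ constant, then $\psi(w,S)\cid\psi(W,\Sigma)$ for every Borel
function $\psi$ that is continuous at all points $(x,\Sigma)$.

Throughout this section $H_0$ holds, so that the $N$ curves are
independent copies of a random function $X$, and $\esp\|X\|^2<\infty$.
Let $\mu\in L^2(J)$ be the mean, defined by
$\dotp{\mu}{f}=\esp\dotp{X}{f}$ for all $f$, and let
$\sigma^2=\esp\|X-\mu\|^2$. List the centered curves
$X_1-\mu,\dots,X_m-\mu,Y_1-\mu,\dots,Y_n-\mu$ as $Z_1,\dots,Z_N$. With
$c_r=\sqrt{n/(mN)}$ for $r\le m$ and $c_r=-\sqrt{m/(nN)}$ for $r>m$,
\begin{equation}\label{weights}
D=\sum_{r\le N}c_rZ_r,\qquad\sum_{r\le N}c_r^2=1,\qquad
\max_{r\le N}c_r^2\le\frac1{\min(m,n)}\to0.
\end{equation}

The next estimate takes the place of all the empirical process
arguments.

\begin{prop}\label{prop1}
For each $(m,n)$ there is a random variable $K\ge0$, with
$\esp K^2=2\sigma^2$, such that, at every sample point and for all
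$f,h\in L^2(J)$,
\[
|\dotp{D}{h}-\dotp{D}{f}|\le K\|h-f\|\qquad\text{and}\qquad
|s(h)-s(f)|\le K\|h-f\|.
\]
\end{prop}
\emph{Proof:} Define $K$ by
\[
K^2=\|D\|^2+\frac1{N-2}\sum_{r\le N}\|R_r\|^2.
\]
The triangle inequality in $\R^N$ gives $|s(h)-s(f)|\le s(h-f)$, and
both bounds then follow from the Cauchy-Schwarz inequality. The $Z_r$
are independent and centered, so $\esp\dotp{Z_r}{Z_q}=0$ for $r\ne q$.
Hence $\esp\|\sum_rb_rZ_r\|^2=\sigma^2\sum_rb_r^2$ for any constants
$b_r$. This gives $\esp\|D\|^2=\sigma^2$, and it shows that
\[
\sum_{r\le N}\|R_r\|^2
=\sum_{r\le N}\|Z_r\|^2-m\|\bar X-\mu\|^2-n\|\bar Y-\mu\|^2
\]
has expectation $(N-2)\sigma^2$. Thus $\esp K^2=2\sigma^2$. \fin

Since the bounds hold for all $h$ at once, they remain true when $h$ is
chosen after seeing the data. This leads to the main result.

\begin{prop}\label{prop2}
Assume that $H_0$ holds and $\esp\|X\|^2<\infty$. Suppose that
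$\|\tg_j-g_j\|\cip0$ for $j\le k$, where $g_1,\dots,g_k\in L^2(J)$ are
fixed functions for which the covariance matrix $\Sigma$ of
$(\dotp{X}{g_j})_{j\le k}$ is nonsingular. Then
\[
w\cid N_k(0,\Sigma),\qquad S\cip\Sigma\qquad\text{and}\qquad
Q_n\cid\chi^2_k.
\]
\end{prop}
\emph{Proof:} Fix $a\in\R^k$ and put $f=\sum_ja_jg_j$,
$\tf=\sum_ja_j\tg_j$ and $v=a^t\Sigma a$.

Consider first the fixed direction $f$. The real variables
$\dotp{Z_r}{f}$ are i.i.d.\ with mean zero and variance $v$. By
Taylor's formula, their characteristic function can be written near
zero as $\varphi(u)=\exp(-vu^2/2+u^2\rho(u))$, where $\rho(u)\to0$ as
$u\to0$. So (\ref{weights}) gives
\begin{equation}\label{fixed1}
\esp\,e^{i\dotp{D}{f}}=\prod_{r\le N}\varphi(c_r)
=\exp\Big(-\frac v2+\sum_{r\le N}c_r^2\rho(c_r)\Big)\to e^{-v/2}.
\end{equation}
Also, since $m,n\le N-2$, the weak law of large numbers gives
\begin{equation}\label{fixed2}
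s(f)^2=\frac{\sum_{r\le N}\dotp{Z_r}{f}^2-m\dotp{\bar X-\mu}{f}^2
-n\dotp{\bar Y-\mu}{f}^2}{N-2}\cip v.
\end{equation}

Next we replace $f$ by $\tf$. For $\epsilon,\delta>0$, Markov's
inequality and Proposition \ref{prop1} yield
\[
P\big(K\|\tf-f\|>\epsilon\big)\le P\big(\|\tf-f\|>\delta\big)
+2\sigma^2\delta^2/\epsilon^2.
\]
The probability on the right tends to zero and $\delta$ is arbitrary,
so $K\|\tf-f\|\cip0$. By Proposition \ref{prop1}, both
$\dotp{D}{\tf}-\dotp{D}{f}$ and $s(\tf)-s(f)$ tend to zero in
probability. As $|e^{ix}-e^{iy}|\le\min(2,|x-y|)$, the limits in
(\ref{fixed1}) and (\ref{fixed2}) are also those of
$\esp\,e^{i\dotp{D}{\tf}}$ and $s(\tf)^2$. In view of (\ref{onedim}),
this means that
\[
\esp\,e^{ia^tw}\to e^{-a^t\Sigma a/2}\qquad\text{and}\qquad
a^tSa\cip a^t\Sigma a\qquad\text{for every }a\in\R^k.
\]

By L\'evy's theorem, $w\cid W$ with $W\sim N_k(0,\Sigma)$. Taking for
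$a$ the coordinate vectors and their pairwise sums shows that
$S\cip\Sigma$. Matrix inversion is continuous on a neighborhood of
$\Sigma$, so Slutsky's theorem gives
$Q_n\cid W^t\Sigma^{-1}W$. This is the squared length of the standard
normal vector $\Sigma^{-1/2}W$, and its law is $\chi^2_k$. \fin

Condition (ii) of the Introduction implies $\esp\|X\|^2\le M$, so
Proposition \ref{prop2} contains Proposition 2 of \citet{boq} in full.
Conditions (i) and (iii) have not been used, and neither has the
auxiliary entropy result, Proposition 1 of that paper.

The argument does not contain a disguised proof of (\ref{hilbert}). The
usual proof of the Central Limit Theorem in Hilbert space already needs
a limit such as (\ref{fixed1}) and the variance identity used in
Proposition \ref{prop1}. It must then go on to control the tails of an
orthonormal expansion, deduce tightness and identify a Gaussian law on
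$L^2(J)$. The law of large numbers for covariance kernels needs a
further approximation argument. All these additional steps are omitted
here: the only fact required of $\|D\|$ and of the mean square of the
residuals is that they are bounded in probability.

\section{Evaluation of the assumptions on examples}\label{sec4}

\subsection{Trigonometric functions with estimated coefficients}

In their study of sea waves, \citet{boq} take $J=[0,1]$ and
\[
\tg_1(t)=\sum_{l=1}^3\bar a_l\sin(2\pi lt),\qquad
\tg_2(t)=\sum_{l=1}^3\bar b_l\cos(2\pi lt),
\]
where $\bar a_l$ and $\bar b_l$ are the averages, over the $N$ curves,
of the absolute values of their dot products with $\sin(2\pi lt)$ and
$\cos(2\pi lt)$. If $H_0$ holds and $\esp\|X\|^2<\infty$, the six
averages converge in probability to constants, so $\tg_1$ and $\tg_2$
converge in probability in $L^2(J)$. Proposition \ref{prop2} gives
$Q_n\cid\chi^2_2$ whenever the limiting matrix $\Sigma$ is nonsingular.
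The curves may be Gaussian, for instance, which condition (ii) allows
only when they are nonrandom.

\subsection{Failure of the limit under weaker assumptions}

One construction shows that the convergence of the $\tg_j$ cannot be
omitted and that the order of the moment cannot be lowered. Let
$e_1,e_2$ be orthonormal functions and let $X=\xi e_1+\zeta e_2$, where
$\xi$ and $\zeta$ are independent and symmetric, $|\xi|=1$,
$|\zeta|\ge1$ and $\esp|\zeta|<\infty$. Assume $H_0$ and take $k=1$ and
$m=n$, so that $c_r=\pm N^{-1/2}$. Write $Z_r=\xi_re_1+\zeta_re_2$ and
\[
V=\Big(\frac1N\sum_r\zeta_r^2\Big)^{1/2},\qquad
A=\sum_rc_r\xi_r,\qquad B=\frac1V\sum_rc_r\zeta_r,\qquad
\tg_1=e_1+\frac{\tau}{V}\,e_2,
\]
where $\tau=1$ if $AB\ge0$ and $\tau=-1$ otherwise. Then
$w^2=(|A|+|B|)^2$. We claim that $Q_n$ does not converge in
distribution to $\chi^2_1$.

The variables $A$ and $B$ are independent. Given the $|\zeta_r|$, each
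is a sum of independent random signs with weights whose squares add up
to one. Each therefore has second moment $1$ and fourth moment at most
$3$ and, by H\"older's inequality, first absolute moment at least
$3^{-1/2}$. Hence $\esp w^2\ge8/3$, $\esp w^4\le48$ and
\begin{equation}\label{lower}
\esp\min(w^2,144)\ge\esp w^2-\esp w^4/144\ge7/3.
\end{equation}
On the other hand, centering at the sample means can only decrease a
sum of squares, so
\[
S\le U:=\frac1{N-2}\sum_r\Big(\xi_r+\frac{\tau\zeta_r}{V}\Big)^2
=\frac{2N}{N-2}\Big(1+\frac{\tau}{NV}\sum_r\xi_r\zeta_r\Big).
\]
The last term in parentheses has second moment $1/N$, and thus
$U\cip2$. Moreover, $w^2\le Q_nU$ whenever $Q_n\ne0$. If
$Q_n\cid\chi^2_1$, we would have $P(Q_n=0)\to0$ and
$\limsup\esp\min(w^2,144)\le\esp\min(2\chi^2_1,144)\le2$. This
contradicts (\ref{lower}) and proves the claim.

When $|\zeta|=1$, the curves are bounded and $\tg_1$ takes only the two
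values $e_1\pm e_2$. Conditions (i)--(iii) alone are therefore not
enough. When $P(|\zeta|>x)=x^{-2}$ for $x\ge1$, we have
$\esp\zeta^2=\infty$, so $V\to\infty$ in probability and
$\|\tg_1-e_1\|\cip0$, with $\Sigma=1$. In this case
$\esp\|X\|^p<\infty$ for every $0<p<2$, and the finite second moment is
the only assumption of Proposition \ref{prop2} that fails.

\begin{thebibliography}{12}

\bibitem[Aghoukeng Jiofack and Nkiet(2009)]{an}
Aghoukeng Jiofack, J. G. and Nkiet, G. M. (2009).
\newblock Testing for equality of means of a Hilbert space valued
random variable.
\newblock \textit{Comptes Rendus Math\'ematique} \textbf{347}:
1429--1433.

\bibitem[Andrews(1994)]{andrews}
Andrews, D. W. K. (1994).
\newblock Empirical process methods in econometrics.
\newblock In: \textit{Handbook of Econometrics}, Vol.~4, 2247--2294.
North-Holland, Amsterdam.

\bibitem[Bai et al.(2026)]{bqz}
Bai, Y., Qin, C. and Zhu, H. (2026).
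\newblock Functional two-sample test based on projection.
\newblock \textit{Statistica Sinica} \textbf{36}: 805--822.

\bibitem[Barcenas et al.(2015)]{boq}
Barcenas, R., Ortega, J. and Quiroz, A. J. (2015).
\newblock Quadratic forms of the empirical processes for the two sample
problem for functional data.
\newblock arXiv:1507.00965.

\bibitem[Cram\'er and Wold(1936)]{cw}
Cram\'er, H. and Wold, H. (1936).
\newblock Some theorems on distribution functions.
\newblock \textit{Journal of the London Mathematical Society}
\textbf{11}: 290--294.

\bibitem[Fremdt et al.(2014)]{fhks}
Fremdt, S., Horv\'ath, L., Kokoszka, P. and Steinebach, J. G. (2014).
\newblock Functional data analysis with increasing number of
projections.
\newblock \textit{Journal of Multivariate Analysis} \textbf{124}:
313--332. arXiv:1302.6102.

\bibitem[Horv\'ath and Kokoszka(2012)]{hk}
Horv\'ath, L. and Kokoszka, P. (2012).
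\newblock \textit{Inference for Functional Data with Applications}.
\newblock Springer, New York.

\bibitem[Horv\'ath et al.(2013)]{hkr}
Horv\'ath, L., Kokoszka, P. and Reeder, R. (2013).
\newblock Estimation of the mean of functional time series and a
two-sample problem.
\newblock \textit{Journal of the Royal Statistical Society, Series B}
\textbf{75}: 103--122. Section numbers refer to arXiv:1105.0019.

\bibitem[Newey(1991)]{newey}
Newey, W. K. (1991).
\newblock Uniform convergence in probability and stochastic
equicontinuity.
\newblock \textit{Econometrica} \textbf{59}: 1161--1167.

\bibitem[Paparoditis and Sapatinas(2014)]{ps}
Paparoditis, E. and Sapatinas, T. (2014).
\newblock Bootstrap-based $K$-sample testing for functional data.
\newblock arXiv:1409.4317.

\bibitem[Ramsay and Silverman(2005)]{rs}
Ramsay, J. O. and Silverman, B. W. (2005).
\newblock \textit{Functional Data Analysis}, 2nd edition.
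\newblock Springer, New York.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998).
\newblock \textit{Asymptotic Statistics}.
\newblock Cambridge University Press, Cambridge.

\end{thebibliography}

\end{document}
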